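\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\sL}{\mathsf L}
\newcommand{\sR}{\mathsf R}
\newcommand{\sk}{\mathsf k}
\newcommand{\om}{^{\otimes m}}
\newcommand{\eps}{\varepsilon}

\title{Quantum Monte Carlo without Linearity:\\
Mergeable Estimators with Small Summaries from $N^{1/2+o(1)}$ Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
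Quantum mean estimators match the accuracy of $N$ classical samples with about $\sqrt N$ accesses to the sampler, and they rely on the linearity of the mean. We show that linearity is not needed. Call an estimator \emph{mergeable} if it turns each of $N$ i.i.d.\ samples into a summary of $S$ bits or qubits and then combines the summaries in pairs along a balanced tree, with one arbitrary rule per level. For $S=N^{o(1)}$, we reproduce the output of every such estimator, to any constant error in trace distance, with $N^{1/2+o(1)}$ accesses to the sampler and its inverse. The same holds for $N^{o(1)}$ adaptive rounds over the same samples. Neither the exponent nor the condition on $S$ can be improved. Special cases include order-invariant deterministic streaming algorithms with $N^{o(1)}$ bits of memory, and random walks on groups of order $2^{N^{o(1)}}$. The main tool is a dimension-free bound on disturbance: any channel from $T$ copies of a state to $S$ qubits can be run on $2T$ copies so that at most $3S$ of them are damaged in expectation. We count only accesses to the sampler, and we do not claim gate efficiency.
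\end{abstract}

\section{Introduction}

A quantum computer that can run the code of a random experiment estimates its mean with quadratically fewer runs than a classical computer \cite{Mon15,KO}. Cornelissen, Hamoudi and Jerbi \cite{CHJ} extended this to random vectors, and Tang \cite{Tang} removed most of their logarithmic factors.

\begin{theorem}[Multivariate Mean Estimation \cite{Tang}]
For a $d$-dimensional random vector $X$, $O(n\log 2d)$ accesses to its quantum experiment give, with probability at least $2/3$, an estimate of $\mathbb E X$ with Euclidean error at most $\sqrt{d\tr\operatorname{Cov}(X)}/n$.
\end{theorem}

So about $\sqrt{Nd}$ accesses do the work of an average of $N$ samples. The method writes $\mathbb E\langle u,X\rangle$ into a phase, and Tang singles out the linearity of this phase as a feature it cannot give up. Some nonlinear statistics have speedups of their own, such as quantiles \cite{NW} and frequency moments \cite{Mon16}. We ask which general property of an estimator makes a quadratic saving possible.

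Besides being linear, an average can be computed by merging short partial results. Estimators with this property are a standard model of distributed data analysis \cite{MUD,Merge}. We show that the property alone suffices. The merge rules may be nonlinear, randomized, noncommutative or quantum, and we reproduce the whole output distribution. Definitions~\ref{def:one} and \ref{def:many} give the exact model. Logarithms are in base two unless marked, and $C$ is a sufficiently large absolute constant.

\begin{theorem}[Main Result for One Round]\label{thm:one}
Let $N\ge2$ be a power of two, let $0<\eps<1$, and suppose $\Lambda=CS\log N\le N$. Every mergeable estimator on $N$ samples with $S$-qubit summaries can be simulated within error $\eps$ using
\begin{equation}\label{eq:main}
O\!\left(\eps^{-2}\,\sqrt N\;\Lambda^{\,1+\frac12\log\log_\Lambda N}\right)
\end{equation}
accesses to the quantum experiment.
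\end{theorem}

For every $0<\eta<1$, the inequality $\log t\le \eta t+\log(1/\eta)$ shows that \eqref{eq:main} is
\begin{equation}\label{eq:eta}
O\!\left(\eps^{-2}N^{\frac12+\eta}\Lambda^{1+\frac12\log(1/\eta)}\right).
\end{equation}
At constant error, the cost is therefore
\begin{itemize}
\item $N^{1/2+o(1)}$ whenever $S=N^{o(1)}$;
\item $\sqrt N\,2^{O((\log\log N)^2)}$ for summaries of polylogarithmic size.
\end{itemize}
The size of a sample plays no role. By comparison, learning the distribution of a summary has cost exponential in $S$, and even a counter needs $S\ge\log N$.

Many estimators go over their data repeatedly, as the exact median and full-batch gradient descent do. They are covered too.

\begin{theorem}[Main Result for Many Rounds]\label{thm:many}
Let $N,\eps$ be as above, and suppose $\Lambda=CR\,(S+\log(RN/\eps))\log N\le N$. Every $R$-round mergeable estimator on $N$ samples with $S$-qubit summaries can be simulated within error $\eps$ using $R$ times the number of accesses in \eqref{eq:main}. For constant $\eps$ and $RS=N^{o(1)}$, this is $N^{1/2+o(1)}$.
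\end{theorem}

The proof has three steps.
\begin{enumerate}
\item An $S$-qubit output can be extracted from a pool of $2T$ samples while damaging only $O(S)$ of them (Theorem~\ref{thm:damage}).
\item Finding and replacing the damaged samples costs about $\sqrt{TS}$ accesses. We do this coherently, so the pool becomes a new and cheaper quantum experiment for the summary of a block of $T$ samples (Theorem~\ref{thm:pool}).
\item With $T\approx\sqrt N$ the pool is affordable, and the rest of the tree is a mergeable estimator on $\sqrt N$ samples of the new experiment. We repeat about $\log\log_\Lambda N$ times.
\end{enumerate}

Several ingredients come from earlier work. Damage is counted as in Pickl \cite{Pickl}. Chen, O'Donnell, Pelecanos and Wright \cite{COPW} bound this count for measurements of averaged single-copy observables, whereas we treat arbitrary channels. Blanc \cite{Blanc} showed that subsampling protects classical data, with bounds that grow with the number $2^S$ of outcomes. The reuse of quantum samples through reflections appears in \cite{MW,CH}; see also \cite{WY}. Our accounting of accesses is the adversary bound for state conversion \cite{LMRSS,Belovs,BY}.

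Section~\ref{sec:prelim} gives the model and the primitives. Section~\ref{sec:key} carries out the first two steps, and Section~\ref{sec:sim} proves the main results. Section~\ref{sec:disc} treats optimality, examples and limitations.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations and Definitions}

All registers are finite-dimensional, and $S\ge1$. We omit tensor factors on which an operator acts as the identity.

\begin{definition}[Quantum Experiment]
A quantum experiment is a unitary $V$ on a space $\cH$. A \emph{sample} is one copy of $V\ket0$. An \emph{access} is one use of controlled-$V$ or controlled-$V^\dagger$.
\end{definition}

For a random variable $X$ we have $V\ket0=\sum_k\sqrt{p_k}\ket k\ket{X_k}$, as in \cite{Tang}, and measuring a sample gives a draw of $X$. More generally, $V\ket0$ may purify any mixed state.

\begin{definition}[Mergeable Estimator]\label{def:one}
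Place one sample at each leaf of a complete binary tree with $N$ leaves. Each leaf applies a channel to its sample and emits a \emph{summary} of $S$ qubits. Each inner node applies a channel to the summaries of its two children and emits a summary of $S$ qubits. Nodes of equal height use the same channel. The output is the summary emitted by the root.
\end{definition}

Classical randomized rules are special cases of channels. Shared randomness, such as a hash function, can be drawn beforehand and does not count towards $S$.

\begin{definition}[Many Rounds]\label{def:many}
An $R$-round mergeable estimator traverses the same tree $R$ times. Each node keeps a private memory of any size between rounds, and the memory of a leaf initially holds its sample. After each round but the last, the summary of the root is measured in the computational basis and broadcast. The list of broadcasts so far is the \emph{history}. The channel of a node may depend on its height and on the history. The output is the history together with the last summary of the root.
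\end{definition}

\begin{definition}[Simulation]
An algorithm simulates an estimator within error $\eps$ if, for every $V$ on $\cH$, the two outputs have trace distance at most $\eps$. The algorithm may use arbitrary operations that do not depend on $V$.
\end{definition}

From now on, $x$ and $y$ index the possible experiments $V_x,V_y$ on $\cH$.

\begin{definition}[Source]
A source $\psi=(\psi_x)$ is a family of unit vectors in one fixed space. Its \emph{overlap} and its \emph{difference} are
\[
c_{xy}=\psi_x^\dagger\psi_y,\qquad \Delta_{xy}=\psi_y-\psi_x .
\]
The given source is $\psi^0_x=V_x\ket0$. Primes, tildes and level indices carry over from $\psi$ to the objects defined from it.
\end{definition}

\begin{definition}[Cost of a Kernel]
A kernel $K=(K_{xy})$ is a family of linear maps between two fixed spaces; scalars and vectors are special cases. Its cost $\gamma_\psi(K)$ is the infimum of $\sup_x\|\sL_x\|\cdot\sup_y\|\sR_y\|$ over all factorizations
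\[
K_{xy}=\sL_x\big((\Delta_{xy}\oplus\Delta_{xy}^\dagger)\otimes I\big)\sR_y .
\]
We write $\gamma$ for $\gamma_{\psi^0}$. This is a relative $\gamma_2$-norm in the sense of \cite{Belovs}.
\end{definition}

\subsection{Primitives}

The following known theorem turns a cost bound into an algorithm. Appendix~\ref{app} recalls its proof.

\begin{theorem}[From Cost to Accesses \cite{Belovs,BY}]\label{thm:convert}
Let $\tau$ be a source with $\gamma(1-\tau_x^\dagger\tau_y)\le\Gamma$, where $\Gamma\ge1$. There is an algorithm with $O(\Gamma/\eps^2)$ accesses that, for every $x$, prepares $\tau_x$ within trace distance $\eps$.
\end{theorem}

We apply it only once, at the very end, so errors do not accumulate along the recursion.

\begin{lemma}[Rules for Costs]\label{lem:rules}
Let $\psi$ be a source.
\begin{enumerate}
\item[(a)] We have $\gamma_\psi(\Delta),\gamma_\psi(\Delta^\dagger)\le1$. For contractions $\sL_x,\sR_y$, neither $\sL_xK_{xy}\sR_y$ nor $K_{xy}\otimes\sL_x\sR_y$ costs more than $K$. In particular, multiplying by the overlap of any source does not raise the cost.
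\item[(b)] If $\gamma_\psi(K^i)\le a$ for all $i$ in a finite set, then
\[
\gamma_\psi\Big(\sum_i\sL^i_xK^i_{xy}\sR^i_y\Big)\le
a\,\sup_x\Big\|\sum_i\sL^i_x\sL^{i\dagger}_x\Big\|^{1/2}
\sup_y\Big\|\sum_i\sR^{i\dagger}_y\sR^i_y\Big\|^{1/2}.
\]
In particular, $\gamma_\psi$ is subadditive.
\item[(c)] We have $\gamma_\psi(1-c^m)\le m$ for every integer $m\ge1$.
\item[(d)] If $\kappa$ is the overlap of some source and $\gamma(\kappa\Delta)\le a$, then $\gamma(\kappa K)\le a\,\gamma_\psi(K)$ for every $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), absorb the contractions into the outer factors. For (b), balance the factorizations of the $K^i$, then arrange their left factors in a row and their right factors in a column. Scalar weights give subadditivity. For (c), write $1-c^m=-\psi_x^\dagger\Delta\sum_{i<m}c^i$.

For (d), taking adjoints and exchanging $x$ with $y$ turns a factorization of $\kappa\Delta$ into one of $-\kappa\Delta^\dagger$. So (b) gives $\gamma(\kappa(\Delta\oplus\Delta^\dagger))\le a$. Substitute this into a factorization of $K$.
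\end{proof}

One may read $\gamma(\kappa\Delta)\le a$ as follows: while we hold a state with overlap $\kappa$, one access to $\psi$ costs $a$ accesses to $V$, and the state is returned intact.

\section{Key Subroutine Analysis}\label{sec:key}

\subsection{A Small Output Damages Few Samples}

Even a one-bit output can disturb a constant fraction of the samples it reads, as parity does. We will run the channel on a random subsample and leave no record of which subsample was used. This needs a square root of positive operators that behaves well under averaging.

For $\alpha\ge0$, let $k_\alpha\in L^2(0,\infty)$ be the function $\lambda\mapsto\alpha/(\alpha+\lambda)$, so that $\|k_\alpha\|^2=\alpha$. For $A\succeq0$ with spectral decomposition $\sum_\alpha\alpha E_\alpha$, put
\[
\sk(A)=\sum_\alpha k_\alpha\otimes E_\alpha .
\]
Then $\sk(A)^\dagger\sk(A)=A$. Let $f(t)=t\ln t$, with $f(0)=0$.

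\begin{lemma}[Square Roots and Entropy]\label{lem:root}
Let $A_1,\dots,A_s\succeq0$ have average $A$. For every vector $v$,
\[
\sum_{i=1}^s\|(\sk(A_i)-\sk(A))v\|^2\le\sum_{i=1}^s v^\dagger\big(f(A_i)-f(A)\big)v .
\]
\end{lemma}

\begin{proof}
Put $H_i=A_i-A$, $\Xi_i=(A_i+\lambda)^{-1}$ and $\Xi=(A+\lambda)^{-1}$. We use the identities
\[
f(t)=\int_0^\infty\Big(\frac t{1+\lambda}-1+\frac\lambda{t+\lambda}\Big)d\lambda,
\qquad
\Xi_i=\Xi-\Xi H_i\Xi+\Xi H_i\Xi_iH_i\Xi .
\]
Since $\sum_iH_i=0$, they give
\[
\sum_i\big(f(A_i)-f(A)\big)=\sum_i\int_0^\infty\lambda\,\Xi H_i\Xi_iH_i\Xi\,d\lambda .
\]
At the point $\lambda$, the map $\sk(A_i)-\sk(A)$ equals $\lambda(\Xi-\Xi_i)=\lambda\Xi_iH_i\Xi$. The claim follows from $\lambda^2\Xi_i^2\preceq\lambda\Xi_i$.
\end{proof}

Given a unit vector $\psi$, let $Q_i$ be the projector $I-\psi\psi^\dagger$ on the $i$-th sample. The \emph{damage} of a unit vector $\xi$ is $\sum_i\|Q_i\xi\|^2$. It is the expected number of samples that would fail a test for being $\psi$.

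\begin{theorem}[Damage Bound]\label{thm:damage}
Let $\Phi$ be a channel from $\cV^{\otimes T}$ to a register $\cM$ of dimension $D$, and let $m=2T$. There is an isometry $G:\cV\om\to\cM\otimes\mathcal F\otimes\cV\om$ with the following properties.
\begin{enumerate}
\item[(a)] Its marginal on $\cM$ is $\Phi$ applied to a random $T$-tuple of distinct input registers. The law of the tuple depends only on $T$.
\item[(b)] For every space $\mathcal E$ and unit vector $\psi\in\cV\otimes\mathcal E$, the damage of $G\psi\om$ is at most $4\ln D$. For $D=2^S$ this is less than $3S$.
\item[(c)] More generally, if $O$ is an operator on $\cM$ with $\|OG\psi\om\|=1$, then the damage of $OG\psi\om$ is at most $2\ln(D\tr O^\dagger O)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $T\le s\le m$, let $\Phi_s$ apply $\Phi$ to a uniformly random $T$-tuple of distinct registers among the first $s$. Let $\cM^*$ be a copy of $\cM$, and put
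\[
\omega=\sum_a\ket a\ket a\in\cM\otimes\cM^*,\qquad
J_s=\sum_{a,b}\ket a\bra b_{\cM^*}\otimes\Phi_s^\dagger(\ket a\bra b).
\]
The map $\Phi_s^\dagger$ is completely positive and unital, and $0\preceq\omega\omega^\dagger\preceq D$. Hence $0\preceq J_s\preceq D$. Define
\[
G_s\xi=\sk(J_s)(\omega\otimes\xi),\qquad
G=\frac1{\sqrt T}\sum_{s=T+1}^m\ket s\otimes G_s .
\]
Only finitely many $k_\alpha$ occur, so $\mathcal F$ is finite-dimensional. The $(a,b)$ entry of the marginal of $G_s\xi$ on $\cM$ is $\xi^\dagger\Phi_s^\dagger(\ket b\bra a)\xi=\Phi_s(\xi\xi^\dagger)_{ab}$. Thus $G_s$ is an isometry that dilates $\Phi_s$, and (a) follows.

For (c), put $v=O\omega\otimes\psi\om$ and $e_s=v^\dagger f(J_s)v$. Then $\|v\|^2=\tr O^\dagger O$. All the $\Phi_s$ agree on $\psi\om$, so $v^\dagger J_sv=1$ for every $s$. The bound $f(t)\le t\ln D$ on $[0,D]$ and Jensen's inequality give
\begin{equation}\label{eq:ends}
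e_T\le\ln D,\qquad e_m\ge\|v\|^2f(\|v\|^{-2})=-\ln\tr O^\dagger O .
\end{equation}

For $s>T$ and $i\le s$, define $J_{s,i}$ like $J_s$, but draw the tuple from $\{1,\dots,s\}\setminus\{i\}$. Then:
\begin{itemize}
\item $J_s$ is the average of $J_{s,1},\dots,J_{s,s}$;
\item $v^\dagger f(J_{s,i})v=e_{s-1}$, by the permutation symmetry of $\psi\om$;
\item $Q_i\sk(J_{s,i})v=0$, because $J_{s,i}$ does not act on sample $i$.
\end{itemize}
The operator $J_s$ does not act on samples beyond $s$. So Lemma~\ref{lem:root} gives
\[
\sum_{i=1}^m\|Q_i\sk(J_s)v\|^2\le\sum_{i=1}^s\|(\sk(J_s)-\sk(J_{s,i}))v\|^2\le s\,(e_{s-1}-e_s).
\]
The damage of $OG\psi\om$ is the average of the left side over $s=T+1,\dots,2T$. It is therefore at most $2(e_T-e_m)$, and \eqref{eq:ends} proves (c). Taking $O=I$ proves (b).
\end{proof}

\subsection{Storing Only the Damaged Samples}

Let $\psi$ be a source, and put $P_x=\psi_x\psi_x^\dagger$ and $Q_x=I-P_x$. Adjoin to its space a unit vector $\ket\bot$, orthogonal to the rest and meaning ``empty''. The isometry
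\[
W_x=\ket\bot\psi_x^\dagger+Q_x
\]
replaces an intact sample by an empty register. It is a version of the excitation map of \cite{LNSS} and of the compression in \cite{Zhandry}.

Let $\Pi_0=\ket\bot\bra\bot$ and $\Pi_1=I-\Pi_0$. For a binary word $u$ of length at most $m$, let $\Pi_u=\Pi_{u_1}\otimes\Pi_{u_2}\otimes\cdots$ act on the first of $m$ registers, one per letter. Write $|u|$ for the number of ones in $u$. The operator $\cN=\sum_{b\in\{0,1\}^m}|b|\,\Pi_b$ counts nonempty registers, so its expectation in $W_x\om\xi$ is the damage of $\xi$.

The next lemma says, in effect, that $B$ damaged samples can be moved into or out of a pool of $m$ at about the cost of searching for $B$ marked items. The proof uses the first-difference decomposition familiar from \cite{BT}, with harmonic weights as in variable-time search \cite{Jeffery}.

\begin{lemma}[Moving Damaged Samples]\label{lem:move}
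Put $Z=W_xW_y^\dagger$. Let $X_y$ be contractions whose ranges lie in the range of $W_y\om$, with auxiliary registers allowed. Suppose $X_y^\dagger\cN X_y\preceq B$ for all $y$, where $B\ge1$. Then
\[
\gamma_\psi\big((Z\om-c^m)X_y\big)\le5\sqrt{mB\ln(em)} .
\]
\end{lemma}

\begin{proof}
Split $Z=Y+Z^++Z^-$, where
\begin{gather*}
Y=\Pi_0Z\Pi_0+\Pi_1Z\Pi_1=c\,\Pi_0+Q_xQ_y,\\
Z^+=\Pi_1Z\Pi_0=Q_x\Delta\bra\bot,\qquad
Z^-=\Pi_0Z\Pi_1=-\ket\bot\Delta^\dagger Q_y .
\end{gather*}

\emph{Terms that change which registers are empty.} Telescoping gives
\[
Z\om-Y\om=\sum_{i=1}^m\sum_{u\in\{0,1\}^{i-1}}\big(\Pi_{u1}Z^+_i\Pi_{u0}+\Pi_{u0}Z_i^-\Pi_{u1}\big),
\]
where $Z_i^\pm=Z^{\otimes(i-1)}\otimes Z^\pm\otimes Z^{\otimes(m-i)}$ has cost at most $1$ by Lemma~\ref{lem:rules}(a). Summing over all words $u$ of length less than $m$, we have
\[
\sum_u\Pi_{u0}\preceq m,\quad \sum_u\Pi_{u1}=\cN,\quad
\sum_u\frac{\Pi_{u1}}{1+|u|}\preceq\ln(em),\quad
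\sum_u(1+|u|)\Pi_{u0}\preceq m(1+\cN).
\]
Multiply on the right by $X_y$ and apply Lemma~\ref{lem:rules}(b). The $Z^-$ terms cost at most $\sqrt{mB}$. For the $Z^+$ terms, put the weight $(1+|u|)^{-1/2}$ on the left and its inverse on the right. They cost at most $\sqrt{m(1+B)\ln(em)}$.

\emph{Terms that do not.} On the range of $W_y$, the operator $Y-c$ agrees with
\[
Z^0=(Q_x-c)Q_y=\psi_x\Delta^\dagger Q_y-(\psi_x^\dagger\Delta)Q_y,
\]
extended by zero on $\ket\bot$. Telescoping again gives
\begin{equation}\label{eq:diag}
(Y\om-c^m)X_y=\sum_{b\in\{0,1\}^m}\ \sum_{i:\,b_i=1}
\Pi_b\big(Z^{\otimes(i-1)}\otimes Z^0\otimes c^{m-i}I\big)\Pi_bX_y .
\end{equation}
Each middle factor has cost at most $2$. Put the weight $|b|^{-1/2}$ on the left and $|b|^{1/2}$ on the right. The two sums in Lemma~\ref{lem:rules}(b) are then at most $I$ and $X_y^\dagger\cN^2X_y\preceq mB$. So \eqref{eq:diag} costs at most $2\sqrt{mB}$.

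Adding the three bounds proves the lemma, since $1+\sqrt2+2<5$.
\end{proof}

\subsection{A Reusable Pool}

Suppose the source $\psi$ has a distinguished \emph{visible} register $\cV$, and $\Phi$ is a channel from $\cV^{\otimes T}$ to $\cM$. With $m=2T$ and $G$ from Theorem~\ref{thm:damage}, define the \emph{block source}
\begin{equation}\label{eq:block}
\psi'_x=W_x\om G\,\psi_x\om .
\end{equation}
Its visible register is $\cM$. By Theorem~\ref{thm:damage}(a), that register holds exactly the output of $\Phi$ on $T$ samples of $\psi_x$.

\begin{theorem}[Cost of a Block Source]\label{thm:pool}
If $G\psi_x\om$ has damage at most $B$ for every $x$, where $B\ge1$, then
\[
\gamma_\psi(c^m\Delta')\le6\sqrt{mB\ln(em)} .
\]
\end{theorem}

\begin{proof}
Since $Z\om\psi'_y=W_x\om G\psi_y\om$ and $P_x\om\psi_y\om=c^m\psi_x\om$, we have
\[
c^m(\psi'_y-\psi'_x)=W_x\om G\,(I-P_x\om)\psi_y\om-(Z\om-c^m)\psi'_y .
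\]
Lemma~\ref{lem:move} with $X_y=\psi'_y$ bounds the last term. For the first, the projectors $\sL_x^i=P_x^{\otimes(i-1)}\otimes Q_x\otimes I$ are mutually orthogonal and sum to $I-P_x\om$. Moreover
\[
\sL^i_x\psi_y\om=\sL^i_x\big(\psi_y^{\otimes(i-1)}\otimes\Delta\otimes\psi_y^{\otimes(m-i)}\big).
\]
By Lemma~\ref{lem:rules}(a,b), the first term costs at most $\sqrt m$.
\end{proof}

The channel $\Phi$ here is arbitrary, and a single run of it may admit no quantum speedup at all. Still, once the pool has been paid for, each coherent access to its output costs only about $\sqrt{TS}$.

\section{Simulating Mergeable Estimators}\label{sec:sim}

\subsection{One Round}

\begin{algorithm}[Simulator for a Mergeable Estimator]\label{alg}
The input is the estimator, the error $\eps$, and a parameter $\Lambda$ with $9\le\Lambda\le N$.
\begin{enumerate}
\item Set $n_0=N$. For $l=1,2,\dots$, choose $T_l$ as follows and set $n_l=n_{l-1}/T_l$. If $n_{l-1}>\Lambda$, let $T_l$ be the least power of two that is at least $\sqrt{n_{l-1}}$. Otherwise let $T_l=n_{l-1}$, set $j=l$, and stop.
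\item Let level $0$ consist of the samples. For $l\ge1$, let level $l$ be the layer of the tree with $n_l$ nodes. Let $\Phi^l$ be the channel by which the estimator turns $T_l$ items of level $l-1$ into one summary of level $l$.
\item Regard all of $\psi^0$ as visible. For $l=1,\dots,j$, let $\psi^l$ be the block source \eqref{eq:block} of $\psi^{l-1}$ under $\Phi^l$.
\item Let $\beta_x=\bigotimes_{l=1}^j(\psi_x^{l-1})^{\otimes2T_l}$ be the product of all pools. Prepare $\tau_x=\beta_x\otimes\psi^j_x$ by Theorem~\ref{thm:convert}, and output the visible register of $\psi^j_x$.
\end{enumerate}
\end{algorithm}

Only the last step accesses the experiment. By induction on $l$, the visible register of $\psi^l_x$ holds exactly the state of a level-$l$ summary. Level $j$ is the root, so the algorithm is correct.

To bound its cost, let $c_l$ and $\Delta^l$ be the overlap and difference of $\psi^l$, and put
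\[
\kappa_l=\prod_{i=1}^lc_{i-1}^{2T_i},\qquad
a_l=\prod_{i=1}^l\sqrt{\Lambda T_i}=\sqrt{N/n_l}\;\Lambda^{l/2}.
\]
Thus $\kappa_j$ is the overlap of $\beta$.

\begin{lemma}[Complexity of Algorithm~\ref{alg}]\label{lem:cost}
Suppose that the damage at every level is at most $B$, where $B\ge1$, and that $242B\ln(2eN)\le\Lambda\le N$. Then $\gamma(\kappa_l\Delta^l)\le a_l$ for $0\le l\le j$. Moreover
\[
\gamma(1-\kappa_j)\le3a_j,\qquad \gamma(1-\kappa_jc_j)\le4a_j,\qquad
a_j\le\sqrt N\,\Lambda^{1+\frac12\log\log_\Lambda N}.
\]
\end{lemma}

\begin{proof}
The hypothesis on $\Lambda$ gives
\begin{equation}\label{eq:step}
11\sqrt{mB\ln(em)}\le\sqrt{\Lambda T_l}\qquad\text{for }m=2T_l .
\end{equation}
So $\gamma(\kappa_l\Delta^l)\le a_l$ follows by induction from Theorem~\ref{thm:pool} and Lemma~\ref{lem:rules}(d).

Each pool is built with the help of those below it:
\[
1-\kappa_j=\sum_{l=1}^j\kappa_{l-1}\big(1-c_{l-1}^{2T_l}\big).
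\]
Both choices in the first step satisfy $T_l\le\sqrt{\Lambda n_{l-1}}$. Hence Lemma~\ref{lem:rules}(c,d) gives
\[
\gamma(1-\kappa_j)\le\sum_{l=1}^j2T_la_{l-1}\le2\sqrt N\sum_{l=1}^j\Lambda^{l/2}\le3a_j .
\]
The remaining term $\kappa_j(1-c_j)$ costs at most $a_j$. Finally, $n_l\le N^{2^{-l}}$, so $j\le1+\lceil\log\log_\Lambda N\rceil$. This bounds $a_j=\sqrt N\Lambda^{j/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Theorem~\ref{thm:damage}(b) allows $B=3S$. The overlap of $\tau$ is $\kappa_jc_j$, so Lemma~\ref{lem:cost} and Theorem~\ref{thm:convert} give \eqref{eq:main}.
\end{proof}

\subsection{Many Rounds}

A later round must be consistent with what the earlier rounds saw, and a history can be far too unlikely for rejection sampling. We therefore keep the block sources and update them in place.

\begin{definition}[Update]
Let $\psi$ have visible register $\cV$, and let $\tilde\psi$ have visible register $\cV\otimes\cV_{\rm new}$. An update is a family of contractions $U_x$ that act as the identity on $\cV$ and satisfy $U_x\psi_x=\tilde\psi_x$. Let $\Sigma_x$ project onto $\{O\psi_x: O\text{ acts on }\cV\}$. The \emph{defect} of the update is the kernel
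\[
\Theta_{xy}=(U_y-U_x)\Sigma_y .
\]
\end{definition}

Since $U_x$ is a contraction that preserves the norm of $\psi_x$, we have $U_x^\dagger U_x\psi_x=\psi_x$. Since it commutes with operators on $\cV$, also
\begin{equation}\label{eq:iso}
U_x^\dagger U_x\Sigma_x=\Sigma_x .
\end{equation}

\begin{lemma}[Updating a Block Source]\label{lem:update}
Let $U$ be an update from $\psi$ to $\tilde\psi$. Let $\psi',\tilde\psi'$ be their block sources under $T$-input channels $\Phi,\tilde\Phi$ with outputs $\cM$ and $\cM\otimes\cM_{\rm new}$. Assume the following.
\begin{itemize}
\item Discarding $\cM_{\rm new}$ after $\tilde\Phi$ is the same as discarding each $\cV_{\rm new}$ and applying $\Phi$.
\item For some $B\ge1$ and all $y$, we have $\Sigma'_y\cN\Sigma'_y\preceq B$ and $\tilde\Sigma'_y\cN\tilde\Sigma'_y\preceq B$.
\item For the overlap $\kappa$ of some source, $\gamma(\kappa\tilde\Delta)\le a$ and $\gamma(\kappa\Theta)\le a$.
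\end{itemize}
Then, with $m=2T$, there is an update from $\psi'$ to $\tilde\psi'$ whose defect satisfies
\[
\gamma(\kappa\,\tilde c^{\,m}\Theta')\le11a\sqrt{mB\ln(em)} .
\]
\end{lemma}

\begin{proof}
By the first assumption and Theorem~\ref{thm:damage}(a), $G$ and $\tilde G$ dilate the same channel into $\cM$. By the uniqueness of Stinespring dilations, $\tilde G=FG$ for a partial isometry $F$ that acts as the identity on $\cM$. Put
\[
U_x^+=\Pi_0\oplus U_x,\qquad F_x=\tilde W_x\om F(\tilde W_x^\dagger)\om,\qquad U'_x=F_x(U_x^+)\om .
\]
From $\tilde\psi_x^\dagger U_x=\psi_x^\dagger$ we get $U_x^+W_x=\tilde W_xU_x$. Also, $U_x\om$ commutes with $G$, because $G$ acts only on the registers $\cV$. Hence
\[
(U_x^+)\om\psi'_x=\tilde W_x\om G\tilde\psi_x\om,\qquad U'_x\psi'_x=\tilde\psi'_x,
\]
and $U'$ is an update.

Let $X^0_y=\Sigma'_y$, $X^1_y=(U_y^+)\om X_y^0$ and $X^2_y=F_yX^1_y$. The ranges of $X^1_y$ and $X_y^2$ lie in that of $\tilde W_y\om$. All three contractions satisfy $X^\dagger\cN X\preceq B$. For $X_y^1$ this holds because $(U_y^+)\om$ commutes with $\cN$. For $X_y^2$ it holds because its range lies in that of $\tilde\Sigma'_y$.

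With $\tilde Z=\tilde W_x\tilde W_y^\dagger$ we have $F_x\tilde Z\om=\tilde Z\om F_y$. Therefore
\begin{align*}
\tilde c^{\,m}\Theta'={}&F_x(\tilde Z\om-\tilde c^{\,m})X^1_y-(\tilde Z\om-\tilde c^{\,m})X^2_y\\
&+\tilde c^{\,m}F_x\big((U_y^+)\om-(U_x^+)\om\big)X^0_y .
\end{align*}
After multiplication by $\kappa$, each of the first two terms costs at most $5a\sqrt{mB\ln(em)}$, by Lemmas~\ref{lem:move} and \ref{lem:rules}(d).

For the last term, recall that $G$ acts only on visible registers, and note that $Q_y$ preserves the range of $\Sigma_y$. So on the range of $X_y^0$, every nonempty register lies in the range of $\Sigma_y$. Telescoping gives
\[
\big((U_y^+)\om-(U_x^+)\om\big)X^0_y=\sum_b\sum_{i:\,b_i=1}
\Pi_b\big((U_x^+)^{\otimes(i-1)}\otimes\Theta\otimes(U_y^+)^{\otimes(m-i)}\big)\Pi_bX^0_y .
\]
With the weights used for \eqref{eq:diag}, this sum times $\kappa$ costs at most $a\sqrt{mB}$.
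\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
\emph{Adding noise.} Replace each emitted summary by the maximally mixed state, independently with probability $\theta=\eps/(4NR)$. Fewer than $2NR$ summaries are emitted, so the output changes by at most $\eps/2$. We simulate this noisy estimator within $\eps/2$.

\emph{Sources for a fixed history.} Let $h$ be a history with $t-1$ broadcasts, where $1\le t\le R$. Consider $t$ rounds in which the broadcasts are forced to be $h$, whatever the root emits. Information then flows only upward. So this process is a one-round mergeable estimator, whose summary is the list of the $t$ summaries that a node emits.

Apply the construction of Algorithm~\ref{alg} to it. This gives sources $\psi^{l,h}$, and pools $\beta^h$ with overlap $\kappa^h$. Write $\phi^h=\psi^{j,h}$, and let $E^h$ project the first $t-1$ summaries of the root onto $h$. The real process agrees with the forced one on the event that the root emits $h$. Hence the marginal of $E^h\phi^h_x$ on the $t$-th summary is the subnormalized state of that summary in the real process, on the event that the history is $h$.

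\emph{Updates.} Because of the noise, the visible state at every level $l\ge1$ is at least $(\theta2^{-S})^tI$. So $\|O\psi_x^{l,h}\|=1$ implies $\tr O^\dagger O\le(2^S/\theta)^t$. By Theorem~\ref{thm:damage}(c), the second assumption of Lemma~\ref{lem:update} holds with
\[
B=R\,(3S+2\ln(1/\theta)).
\]
For large $C$, Lemma~\ref{lem:cost} applies with this $B$.

For $t\ge2$, let $h^-$ be $h$ without its last entry. The channels for $h^-$ and $h$ satisfy the first assumption of Lemma~\ref{lem:update}, because round $t$ does not affect earlier rounds. At level $0$ the identity is an update with defect $0$. Induction on the level, using \eqref{eq:step}, now gives an update $U^h$ from $\phi^{h^-}$ to $\phi^h$ with
\[
\gamma(\kappa^h\Theta^h)\le a_j .
\]

\emph{Putting the rounds together.} With $h$ ranging over histories of $t-1$ broadcasts, define
\[
\tau^t_x=\bigoplus_h\Big(\bigotimes_{g\text{ a prefix of }h}\beta^g_x\Big)\otimes E^h\phi^h_x .
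\]
The prefixes include the empty history and $h$ itself. These are unit vectors, and $\tau_x^R$ contains the output of the noisy estimator. Let $\mathcal G_t$ be the overlap of $\tau^t$. Lemma~\ref{lem:cost} gives $\gamma(1-\mathcal G_1)\le4a_j$.

For $t\ge2$, let $\xi^h_x$ be the tensor product of $E^h\phi_x^{h^-}$ and the pools of all proper prefixes of $h$. The projectors $E^h$ with a given $h^-$ sum to $E^{h^-}$. Hence $\mathcal G_{t-1}=\sum_h\xi_x^{h\dagger}\xi_y^h$, and in particular $\sum_h\|\xi^h_x\|^2=1$. Using \eqref{eq:iso}, we obtain
\begin{align*}
\mathcal G_{t-1}-\mathcal G_t&=\sum_h\xi_x^{h\dagger}\big(I-\kappa^hU_x^{h\dagger}U^h_y\big)\xi_y^h\\
&=\sum_h\xi_x^{h\dagger}(1-\kappa^h)\xi_y^h-\sum_h(U^h_x\xi_x^h)^\dagger\,\kappa^h\Theta^h\,\xi_y^h .
\end{align*}
By Lemma~\ref{lem:rules}(b), this costs at most $3a_j+a_j$. Thus $\gamma(1-\mathcal G_R)\le4Ra_j$, and Theorem~\ref{thm:convert} finishes the proof.
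\end{proof}

\subsection{Classical Reductions}

Some estimators are mergeable although they are not presented that way. The reduction in the second case below is due to Feldman et al.\ \cite{MUD}.

\begin{corollary}[Products and Order-Invariant Streaming]\label{cor:stream}
Let $X_1,\dots,X_N$ be independent draws from a quantum experiment with values in a finite set, where $N$ need not be a power of two. In each case below, $N^{1/2+o(1)}$ accesses suffice to sample within any constant total variation error.
\begin{enumerate}
\item[(a)] The product $X_1X_2\cdots X_N$ in a known monoid with $2^{N^{o(1)}}$ elements.
\item[(b)] The value $F(X_1,\dots,X_N)$, where $F$ is invariant under permutations and is computed on every input by a deterministic one-pass algorithm with $N^{o(1)}$ bits of memory.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), summarize a block by its product.

In (b), call two words $u,u'$ of equal length equivalent if $F(uw)=F(u'w)$ for every completion $w$. Words that lead to the same memory state are equivalent, so there are $2^{N^{o(1)}}$ classes of each length. Permutation invariance makes the class of a concatenation depend only on the classes of its parts. Summarize a block by its class.

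In both cases, split $N$ according to its binary expansion. Simulate each part within error $\eps/(1+\log N)$ using \eqref{eq:eta}, and combine the results. Parts too small for Theorem~\ref{thm:one} have size $N^{o(1)}$ and are sampled directly.
\end{proof}

\section{Discussion and Application}\label{sec:disc}

\subsection{The Exponent and the Size of the Summaries}

\begin{theorem}[Lower Bound]
If $N\ge S\ln(10S)$ is a power of two, some classical mergeable estimator on $N$ samples with $S$-bit summaries needs $\Omega(\sqrt{NS/\log(2S)})$ accesses to simulate within error $1/10$.
\end{theorem}

\begin{proof}
Let $M=\lfloor N/(S\ln(10S))\rfloor$ and $z\in\{0,1\}^{S\times M}$. A sample is a uniform position $(i,k)$ together with $z_{ik}$, so one access takes one query to $z$. Its summary has $z_{ik}$ in coordinate $i$ and zeros elsewhere, and summaries merge by bitwise OR.

Each nonzero row is missed with probability at most $1/(10S)$. A simulator therefore computes the ORs of all $S$ rows with probability at least $4/5$. This requires $\Omega(S\sqrt M)$ quantum queries \cite{KSW}.
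\end{proof}

So the exponent $1/2$ is optimal already for $S=1$. It is unattainable once $S\ge N^\sigma$ for a constant $\sigma>0$.

\subsection{Examples}

\begin{itemize}
\item \emph{Sketches.} Theorem~\ref{thm:one} applies to the mergeable summaries of \cite{Merge}, such as those for heavy hitters and quantiles, whenever they occupy $N^{o(1)}$ bits. Their accuracy guarantees carry over, with $\eps$ added to the failure probability.
\item \emph{Random walks.} Corollary~\ref{cor:stream}(a) samples the endpoint of an $N$-step random walk on any known group of order $2^{N^{o(1)}}$. It needs no commutativity, reversibility or spectral gap.
\item \emph{Nonlinear quantum evolution.} Let $\rho_\ell=\Phi_\ell(\rho_{\ell-1}\otimes\rho_{\ell-1})$ for known channels $\Phi_\ell$ and states of $2^{o(L)}$ qubits. The direct method uses $2^L$ copies of $\rho_0$ to prepare $\rho_L$. At constant error, $2^{L/2+o(L)}$ accesses to a purification of $\rho_0$ suffice.
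\item \emph{Iterative estimators.} Theorem~\ref{thm:many} covers the exact sample median of $N^{o(1)}$-bit numbers, through binary search on counts. It also covers full-batch gradient descent and Lloyd's algorithm in fixed-point arithmetic, provided the model size in bits and the number of iterations are $N^{o(1)}$.
\end{itemize}

\subsection{Practical Considerations}

Our bounds concern accesses alone. The isometries $G$, and the unitary in Theorem~\ref{thm:convert}, may need exponentially many gates, and we do not bound the workspace. For the mean itself, the estimators of \cite{KO,CHJ,Tang} are sharper and also handle unbounded values. Our proof uses the fact that nodes of equal height follow the same rule, since this is what lets them share a pool.

The overhead over $\sqrt N$ lies between about $\sqrt S$ and $\Lambda^{1+\frac12\log\log_\Lambda N}$. We do not know whether it is polynomial in $S$ and $\log N$.

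\section{Conclusion}

Up to a factor $N^{o(1)}$, the quadratic saving of quantum Monte Carlo in accesses to the sampler extends from averages to all mergeable estimators with $N^{o(1)}$-size summaries and $N^{o(1)}$ rounds. The reason is that a short summary need damage only a few of the samples behind it, so the others can be reused at every scale of the tree.

\appendix
\section{Proof of Theorem~\ref{thm:convert}}\label{app}

We follow \cite{BY}. Put $O_x=(V_x\oplus V_x^\dagger)\otimes I$ and $D_{xy}=I-O_x^\dagger O_y$. For the given source,
\[
\Delta\oplus\Delta^\dagger=(I\oplus\bra0)\big((V_y-V_x)\oplus(V_y-V_x)^\dagger\big)(\ket0\oplus I),
\]
and $O_y-O_x=-O_xD_{xy}$. So the hypothesis gives vectors $u_x,w_x$ of squared norm at most $2\Gamma$ with
\[
1-\tau_x^\dagger\tau_y=u_x^\dagger D_{xy}w_y .
\]
Conjugating and exchanging $x$ with $y$ shows that the left side also equals $w_x^\dagger D_{xy}u_y$. Put
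\[
v_x=\tfrac12(u_x+w_x)\oplus\tfrac12O_x(u_x-w_x),\qquad \hat O_x=O_x\oplus O_x^\dagger .
\]
Then $\|v_x\|^2\le2\Gamma$, and averaging the two expressions gives
\[
1+(\hat O_xv_x)^\dagger(\hat O_yv_y)=\tau_x^\dagger\tau_y+v_x^\dagger v_y .
\]

Fix a unit vector $e$ in the space of $\tau$. The families $e\oplus\hat O_xv_x$ and $\tau_x\oplus v_x$ have the same inner products. Hence a single unitary $\mathcal U$, independent of $x$, maps the first family to the second.

Take the direct sum of $q$ copies of the space of $\tau$ and one copy of the space of $v$. Start with $e/\sqrt q$ in each of the first $q$ summands. For $i=1,\dots,q$, apply $\hat O_x$ to the last summand, and then apply $\mathcal U$ to summand $i$ together with the last. This uses $2q$ accesses.

If the last summand initially held $v_x/\sqrt q$, every step would restore it, and the first $q$ summands would end in $\tau_x/\sqrt q$. Omitting that vector at the start and at the end changes the result by at most $2\sqrt{2\Gamma/q}$ in norm. Taking $q=\lceil8\Gamma/\eps^2\rceil$ and discarding the index of the summand proves the theorem. \qed

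\end{document}
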